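# Generating a Random Linear Extension: Two Short Couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matthews (1991) showed that an almost uniform linear extension of a partial order on $N$ items can be generated in polynomial time. Two short proofs are given, both based on the fact that comparators do not increase distance. The first is a half-page direct coupling that gives the known $O(N^3\log(N/\delta))$ bound for the adjacent-transposition chain of Bubley and Dyer. The second treats Matthews's own reflecting walk on the sphere, for $N\ge6$ and step size at most $N^{-4}$. It recovers his mixing theorem with its constants, and his finite precision result for all the parameters that this theorem supplies.

*Key words and phrases.* Linear extension, coupling, comparator, reflecting random walk.

## 1. Introduction

An archivist holds $N$ undated letters. Some of them answer others and so must have been written later, and nothing else is known. How likely is it that a given letter came first? Listing every chronology that fits the evidence is hopeless when $N$ is large, but a supply of random chronologies would give a good estimate.

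Formally, let $\prec$ be a partial order on $\{1,\dots,N\}$, and let
$$\widehat H=\{x\in\mathbb R^N: x_a\le x_b\text{ whenever }a\prec b\}.$$
A linear extension is recorded by its vector of ranks. Thus the set $\mathscr H$ of linear extensions consists of the permutations of $(1,\dots,N)$ that lie in $\widehat H$. Write $\mathscr U$ for the uniform distribution on the state space under discussion, $\mathscr L(X)$ for the law of $X$, and $\|\mu-\nu\|=\sup_B|\mu(B)-\nu(B)|$ for variation distance. The problem is to generate $L\in\mathscr H$ with $\|\mathscr L(L)-\mathscr U\|\le\delta$, for a given $\delta\in(0,1)$, in time polynomial in $N$ and $\log\delta^{-1}$.

Polynomial time sampling was first obtained from the convex body algorithm of Dyer, Frieze and Kannan (1991). Matthews (1991) ran a reflecting walk with steps of length at most $\varepsilon$ on the intersection $H$ of $\widehat H$ with the unit sphere, and read off the order of the coordinates. His analysis uses an embedding in Brownian motion, two first-passage estimates, two kinds of coupled step and several auxiliary walks.

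Later work moved to chains on $\mathscr H$ itself, beginning with Karzanov and Khachiyan (1991). The simplest proofs known to me are those of Bubley and Dyer (1999), adapted by Wilson (2004), and of Huber (2006). Bubley and Dyer use the path coupling theorem, a metric built from chains of nonadjacent transpositions, a bound on its diameter and a case analysis of blocked moves. Huber builds a bounding chain, checks its invariance by cases and estimates a hitting time. These samplers take order $N^3\log N$ steps. Wang (2026) has reached $O(N^2\log(N/\delta))$ operations by optimal transport. None of these papers analyzes the walk on the sphere.

The method here is to remove the partial order from the problem. A step consists of a proposal that ignores $\prec$, followed by a correction made of comparators. Two corrections that use the same comparators cannot move two points apart, so only the proposals need to be coupled.

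On $\mathscr H$ this reduction is exact. It gives Theorem 1, a complete proof of polynomial time sampling with no path coupling, no auxiliary chain and no analysis of blocked moves. The chain and the order of the bound are those of Bubley and Dyer, and only the proof is offered as new. On the sphere the reduction fails on a rare event, and two moments of a single step suffice to absorb the failure. One consequence is the following.

**Corollary 1.** *Let $N\ge6$, $A=\log(N-1)+10$ and $0<\varepsilon\le(6N^4)^{-1}$. From any initial distribution on $H$, Matthews's walk satisfies $\|\mathscr L(X(K))-\mathscr U\|\le\delta$ whenever $K\ge\lceil3A\varepsilon^{-2}\rceil\lceil\log\delta^{-1}\rceil$.*

The largest permitted $\varepsilon$ gives $O(N^8\log N)$ steps for fixed $\delta$, where Matthews's choice of parameters gives $O(N^8\log^3N)$. His Theorem 1, with all its parameters, is Corollary 2 below.

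Several ingredients are borrowed. Proposition 2.1 distills an argument in Propositions 4.1 and 4.3 of Matthews (1991), and the conditioning in my Proposition 4.3 follows his Proposition 3.2. The coupling of proposals in Section 3 is that of Aldous (1983) for card shuffling, and its reversed coin also appears in the proofs of Bubley and Dyer and of Huber. Bubley and Dyer related their metric to the $\ell^1$ distance between ranks, and the use of a one-particle eigenfunction follows Wilson (2004). The mirror coupling goes back to Lindvall and Rogers (1986) and was used by Matthews. Concave distance functions with a jump at zero are used by Eberle and Majka (2019). No result of these papers is assumed.

Section 2 contains the fact about comparators, and Section 3 proves polynomial time sampling. The remaining sections concern Matthews's walk and do not depend on Section 3. Section 4 has preliminary calculations, Section 5 has the coupling, and Section 6 deals with rounding errors.

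## 2. Comparators

For $a\prec b$, the *comparator* of the pair $(a,b)$ exchanges $x_a$ and $x_b$ if $x_a>x_b$, and otherwise does nothing. It fixes every point of $\widehat H$. A *repair* of $x\in\mathbb R^N$ is a point of $\widehat H$ obtained from $x$ by a finite sequence of comparators. Let $|\cdot|_p$ be the $\ell^p$ norm, and write $|\cdot|=|\cdot|_2$.

**Proposition 2.1.** *Let $p\in\{1,2\}$. Comparators do not increase $\ell^p$ distance. If $x^*$ is a repair of $x$, then every $y\in\mathbb R^N$ has a repair $y^*$ with $|x^*-y^*|_p\le|x-y|_p$.*

*Proof.* If $u\le u'$ and $v\le v'$, convexity gives
$$|u-v|^p+|u'-v'|^p\le|u-v'|^p+|u'-v|^p,$$
which is the first assertion. Now apply to $y$ the comparators that take $x$ to $x^*$, and go on applying comparators of violated relations until none is left. The extra comparators fix $x^*$. The process stops because, for a fixed $r\in\mathscr H$, each exchange increases $\sum_ar_ay_a$. □

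## 3. The coupling on linear extensions

Let $N\ge2$ and $W=\sum_{i=1}^{N-1}i(N-i)=(N^3-N)/6$. From $x\in\mathscr H$, choose $i$ with probability $i(N-i)/W$ and toss a fair coin. On heads, form the proposal $x'$ by exchanging the ranks $i$ and $i+1$. On tails, put $x'=x$. Move to $x'$ if $x'\in\mathscr H$, and otherwise stay at $x$.

The transition matrix is symmetric, so $\mathscr U$ is stationary. Also, the new state is the only repair of $x'$. Indeed, only the two exchanged items can violate a relation, and their comparator then restores $x$.

**Theorem 1.** *From any initial state, this chain satisfies $\|\mathscr L(X(K))-\mathscr U\|\le N^2e^{-K/W}$.*

*Proof.* Couple steps from $x$ and $y$ by using the same $i$. Use opposite coins if some item $a$ has $\{x_a,y_a\}=\{i,i+1\}$, and the same coin otherwise.

Under this rule no item passes its copy: $x_a\le y_a$ implies $x'_a\le y'_a$, and likewise with $x$ and $y$ interchanged. For if $x_a<y_a$, passing requires $(x_a,y_a)=(i,i+1)$ and two heads, which the rule forbids. If $x_a=y_a\in\{i,i+1\}$, no item can occupy rank $i$ in one ranking and $i+1$ in the other, so the coins agree. If $x_a=y_a\notin\{i,i+1\}$, neither copy moves.

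An item of rank $j$ has expected proposed displacement
$$\frac{j(N-j)-(j-1)(N-j+1)}{2W}=\frac{N+1}{2W}-\frac jW .$$
Since $x'_a-y'_a$ does not take both signs,
$$E|x'_a-y'_a|=|E(x'_a-y'_a)|=(1-1/W)\,|x_a-y_a| .$$
The proposals have unique repairs, so by Proposition 2.1 the new states are no farther apart in $\ell^1$ than the proposals. Taking $Y(0)$ uniform gives
$$\|\mathscr L(X(K))-\mathscr U\|\le P(X(K)\ne Y(K))\le E|X(K)-Y(K)|_1\le N^2(1-1/W)^K.\qquad\square$$

Start from any topological sort and take $K=\lceil W\log(2N^2/\delta)\rceil$ steps. Each step needs one uniform choice among $2W$ possibilities, which $O(\log(WK/\delta))$ fair bits simulate to within $\delta/(2K)$ in variation distance. The output is then within $\delta$ of uniform, and the work is polynomial in $N$ and $\log\delta^{-1}$.

## 4. Preliminary calculations on the sphere

From now on $N\ge6$ and $0<\varepsilon\le N^{-4}$. Corollary 2 will show that the hypotheses of Matthews's theorem force this bound on $\varepsilon$. Let $S$ be the unit sphere of $\mathbb R^N$, let $H=S\cap\widehat H$, and let $C(x)=\{z\in S:|z-x|\le\varepsilon\}$. The hyperplanes $\{z_a=z_b\}$ cut $S$ into $N!$ congruent *chambers*, and $H$ has one chamber for each linear extension. So the order of the coordinates of a uniform point of $H$ is uniform on $\mathscr H$.

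Matthews's walk moves as follows. From $x=X(i)$, choose the proposal $x'=X'(i+1)$ uniformly in $C(x)$ and travel along the chord from $x$ to $x'$. Whenever the path is about to leave $\widehat H$ through a wall $\{z_a=z_b\}$ with $a\prec b$, reflect the rest of the path in that wall. (If several walls qualify at once, choose by any fixed rule.) The final endpoint is $X(i+1)$. Just before such a reflection the endpoint has $z_a>z_b$, so the reflection acts on it as a comparator. Hence *$X(i+1)$ is a repair of $X'(i+1)$.*

Write $x'=x\cos\theta+v\sin\theta$, where $v$ is a uniform unit vector in $x^\perp$, independent of $\theta$. Put
$$\kappa=E(1-\cos\theta),\qquad\sigma^2=E\sin^2\theta .$$
Since $\theta<\pi/2$, we have $\kappa\le\sigma^2\le2\kappa$. The step length $r=|x'-x|$ satisfies $1-\cos\theta=r^2/2$, and its density on $[0,\varepsilon]$ is proportional to
$$r^{N-2}(1-r^2/4)^{(N-3)/2}.\tag{4.1}$$
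Bounding the second factor by its extreme values gives
$$\kappa\ge\kappa_0:=\frac{N-1}{2(N+1)}\,\varepsilon^2(1-\varepsilon^2/4)^{(N-3)/2}\ge\frac{\varepsilon^2}3.\tag{4.2}$$

One standard fact is needed. If $u$ is uniform on $S$ and $\Pi$ is the orthogonal projection onto a two-dimensional subspace, then $\Pi u$ has density $\frac{N-2}{2\pi}(1-|z|^2)^{(N-4)/2}$ on the unit disc. Consequently, for $t\ge0$ and any unit vector $e$,
$$P(|\Pi u|^2\le t)\le\tfrac{N-2}2\,t,\qquad P(|e\cdot u|\le t)\le Nt.\tag{4.3}$$

**Proposition 4.1.** (a) *The uniform distribution on $H$ is stationary.*

(b) *Let $X(0)$ be uniform on a union of chambers of $H$. Any event concerning $(X(i),X'(i+1))$ that is invariant under simultaneous permutation of coordinates has the probability it would have if $X(i)$ were uniform on $S$.*

*Proof.* (a) For almost every pair $(x,x')$ with $x\in H$ and $x'\in C(x)$, the chord meets the hyperplanes one at a time. The path ends at $\tau x'$ for some coordinate permutation $\tau$. The reversed path starts at $\tau x'$, is aimed at $\tau x$ and ends at $x$. Thus $(x,x')\mapsto(\tau x',\tau x)$ is almost everywhere an involution of the set of such pairs. Being piecewise an isometry, it preserves the uniform measure on that set. Comparing first coordinates proves (a).

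(b) Let $\rho$ be an independent uniform permutation of coordinates. Then $\rho X(0)$ is uniform on $S$. If $\rho X(i)$ is uniform, so is $\rho X'(i+1)$. So then is $\rho X(i+1)$, because $X(i+1)$ is a rearrangement of $X'(i+1)$. The claim follows by induction. □

Suppose that $y$ and $y'$ each have distinct coordinates. A pair $\{a,b\}$ is *inverted* if $y_a-y_b$ and $y'_a-y'_b$ have opposite signs. Call $(y,y')$ *tangled* if two inverted pairs share an index.

**Proposition 4.2.** *If $y\in H$ and $(y,y')$ is not tangled, then $y'$ has only one repair.*

*Proof.* Let $\{a,b\}$ be inverted. Any third coordinate compares with coordinates $a$ and $b$ in $y'$ as it does in $y$, so it lies above both or below both. Exchanging $y'_a$ and $y'_b$ therefore removes this inversion and changes no other comparison. Since $y\in H$, the relations violated by $y'$ are exactly the inverted pairs that are comparable under $\prec$. By induction, every repair exchanges each of these disjoint pairs once and does nothing else. □

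**Proposition 4.3.** *Let $y$ be uniform on $H$ and $y'$ uniform on $C(y)$. The probability $\beta$ that $(y,y')$ is tangled is at most $\frac29N^3\sigma^2$.*

*Proof.* By Proposition 4.1(b), take $y$ uniform on $S$. Write $y'=y\cos\theta+v\sin\theta$. Fix three indices, and let $\Pi$ project onto the plane $Q$ of vectors that are supported on them and have sum zero. The three hyperplanes belonging to these indices cut $Q$ into six sectors of angle $\pi/3$. If two of the three pairs are inverted, the angle between $\Pi y$ and $\Pi y'/\cos\theta=\Pi y+\tan\theta\,\Pi v$ is at least $\pi/3$. Hence
$$\tan\theta\,|\Pi v|\ge\tfrac{\sqrt3}2\,|\Pi y|.$$

Choose a plane in $y^\perp$ containing the projection of $Q$ onto $y^\perp$, and let $T$ be the squared length of the projection of $v$ onto this plane. Then $|\Pi v|^2\le T$. Moreover $T$ is independent of $(y,\theta)$ and has mean $2/(N-1)$. By (4.3) and a union bound over triples,
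$$\beta\le\binom N3\frac{N-2}2\cdot\frac43\,E(T\tan^2\theta)=\frac29N(N-2)^2E\tan^2\theta .$$
Finally, $\cos\theta\ge1-\varepsilon^2/2\ge(N-2)/N$. □

## 5. The coupling on the sphere

Proposals from distinct points $x,y\in S$ are coupled by a mirror. Put
$$e=\frac{x-y}{|x-y|},\qquad h=e\cdot x=\tfrac12|x-y| .$$
Choose $x'$ uniformly in $C(x)$, and let $s=e\cdot x'$. If $x'$ lies in the lens $\Lambda=C(x)\cap C(y)$, put $y'=x'$. Otherwise put $y'=x'-2se$. Reflection in $e^\perp$ interchanges the two caps, so $y'$ is uniform on $C(y)$. Let $h'=|x'-y'|/2$.

Progress is measured by the increasing function
$$F(h)=\varepsilon^2\mathbf 1_{\{h>0\}}+3h-h^2,\qquad0\le h\le1 .$$

**Proposition 5.1.** *For $x\ne y$, we have $Eh'=(1-\kappa)h$ and $EF(h')\le F(h)-\sigma^2/(N-1)$.*

*Proof.* Since $s=h\cos\theta+(e\cdot v)\sin\theta$ and $E(e\cdot v)^2=(1-h^2)/(N-1)$,
$$Es=(1-\kappa)h,\qquad Es^2=h^2+\sigma^2\,\frac{1-Nh^2}{N-1}.$$
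Off $\Lambda$, the point $x'$ is closer to $x$ than to $y$, so $h'=s>0$. On $\Lambda$ we have $h'=0$, while $s$ is symmetrically distributed with $|s|\le\varepsilon$. Hence $Eh'=Es$ and
$$EF(h')=\varepsilon^2P(x'\notin\Lambda)+3Es-Es^2+E(s^2;\,x'\in\Lambda)\le\varepsilon^2+3Es-Es^2 .$$
The right side equals
$$F(h)-\frac{\sigma^2}{N-1}-3\kappa h+\frac N{N-1}\sigma^2h^2 .$$
The last two terms have nonpositive sum, because $\sigma^2\le2\kappa$ and $h\le1$. □

**Proposition 5.2.** *For any initial distribution on $H$ and any integer $k\ge0$,*
$$\|\mathscr L(X(k))-\mathscr U\|\le N^4\varepsilon+(N-1)e^{4-\kappa k}.$$

*Proof.* Let $Y$ be a stationary copy of the walk. Couple the proposals of $X$ and $Y$ by the mirror until the walks meet, and use identical proposals afterward. Put $h_i=|X(i)-Y(i)|/2$ and $q_i=P(h_i>0)$. Then $q_i$ is nonincreasing and bounds the variation distance at time $i$.

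By Proposition 2.1, the proposal $Y'(i+1)$ has a repair $Y^*$ with
$$|X(i+1)-Y^*|\le|X'(i+1)-Y'(i+1)|=:2h'_i .$$
Let $B_i$ be the event that $(Y(i),Y'(i+1))$ is tangled. It has probability $\beta$, since $Y$ is stationary. Off $B_i$, Proposition 4.2 gives $Y^*=Y(i+1)$ almost surely. In any case both points are within $\varepsilon$ of $Y(i)$, because comparators fix $Y(i)$ and do not increase distance. Therefore
$$h_{i+1}\le h'_i+\varepsilon\mathbf 1_{B_i},\qquad F(h_{i+1})\le F(h'_i)+(3\varepsilon+\varepsilon^2)\mathbf 1_{B_i}.$$
Proposition 5.1 now yields
$$Eh_{i+1}\le(1-\kappa)Eh_i+\varepsilon\beta,\tag{5.1}$$
$$EF(h_{i+1})\le EF(h_i)-\frac{\sigma^2q_i}{N-1}+(3\varepsilon+\varepsilon^2)\beta.\tag{5.2}$$

Let $m=\lceil3/\kappa\rceil$. By (5.1), $Eh_t\le(1-\kappa)^t+\varepsilon\beta/\kappa$, so
$$EF(h_t)\le\varepsilon^2+3(1-\kappa)^t+m\varepsilon\beta .$$
Sum (5.2) over $t\le i<t+m$, using $F\ge0$ and $q_i\ge q_{t+m}$, to obtain
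$$\frac{m\sigma^2q_{t+m}}{N-1}\le\varepsilon^2+3(1-\kappa)^t+m(4\varepsilon+\varepsilon^2)\beta .$$
Since $m\sigma^2\ge3$, Proposition 4.3 gives
$$q_{t+m}\le(N-1)\Big[(1-\kappa)^t+\frac{\varepsilon^2}3+\frac29(4+\varepsilon)N^3\varepsilon\Big]\le(N-1)e^{-\kappa t}+N^4\varepsilon .$$
As $\kappa m\le4$, this proves the proposition for $k\ge m$. For $k<m$ the asserted bound exceeds $1$. □

**Theorem 2.** *Let $N\ge6$ and $0<\varepsilon\le N^{-4}$. For any initial distribution on $H$ and any positive integers $j,k,K$ with $K\ge jk$,*
$$\|\mathscr L(X(K))-\mathscr U\|\le\big(2N^4\varepsilon+2(N-1)e^{4-\kappa k}\big)^j .$$

*Proof.* Let $q$ be the quantity in parentheses. By Proposition 5.2, the $k$-step laws from any two points are within $q$ of each other. Splitting $\mu-\nu$ into its positive and negative parts shows that $k$ steps multiply any distance $\|\mu-\nu\|$ by at most $q$. Further steps do not increase it. □

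*Proof of Corollary 1.* Take $k=\lceil3A\varepsilon^{-2}\rceil$. Then $\kappa k\ge A$ by (4.2), so $q\le\frac13+2e^{-6}<e^{-1}$. □

For $\varepsilon=(6AN^4)^{-1}$, Corollary 1 requires $\lceil108A^3N^8\rceil\lceil\log\delta^{-1}\rceil$ steps. It therefore contains Matthews's Corollary 1, which uses $253A^3N^8\lceil2.17\log\delta^{-1}\rceil$.

His Theorem 1 is stated in terms of a block length $k$ and a success probability $p>0$, which are determined by several auxiliary parameters. The quantity $\alpha$ in his (2.11) equals $A/(2\kappa_0)$. His definitions (2.11), (5.1) and (5.3) thus give
$$k\ge k_1\ge\frac{(1+\sqrt b)A}{2\kappa_0},\qquad p_1\ge\frac{k_1N^4\varepsilon^3}{17},\qquad1-p\ge p_1+\frac4b.\tag{5.3}$$
His other conditions are not needed.

**Corollary 2** (Matthews's Theorem 1). *Let $N\ge6$ and $0<\varepsilon<\sqrt2$, and let positive numbers $b,k,k_1,p_1,p$ satisfy* (5.3) *above. Then $\varepsilon\le N^{-4}$, and from any initial distribution on $H$,*
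$$\|\mathscr L(X(K))-\mathscr U\|\le\delta\quad\text{whenever}\quad K\ge k\Big\lceil\frac{\log\delta}{\log(1-p)}\Big\rceil .$$

*Proof.* We have $b>4$ and $2\kappa_0\le\varepsilon^2$, so $k_1\ge3A\varepsilon^{-2}$. Since $A>34/3$, it follows that $2N^4\varepsilon\le p_1<1$. Also $\kappa\lfloor k\rfloor\ge(1+\sqrt b)A/2-1$, so
$$2(N-1)e^{4-\kappa\lfloor k\rfloor}\le2e^{-5-(\sqrt b-1)A/2}\le\frac4b,$$
where the last step uses $2(\sqrt b-1)\ge\log b$. Theorem 2 now applies with block length $\lfloor k\rfloor$ and $q\le1-p$. □

## 6. Finite precision calculations

The model of rounding is that of Matthews. Let $X(0)$ be uniform on one chamber of $H$. A walk $Z$ on $H$ has *accuracy $\eta$* if two conditions hold. First, $Z(0)$ can be coupled to lie within $\eta$ of $X(0)$. Second, given the past, each proposal $Z'(i+1)\in S$ can be coupled to lie within $\eta$ of a uniform point $Z''(i+1)$ of $C(Z(i))$. The reflections, which only exchange coordinates, are performed exactly.

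**Theorem 3.** *Let $N\ge6$, $0<\varepsilon\le N^{-4}$ and $K\ge1$, and let $X$ and $Z$ be as above. They can be coupled so that the coordinates of $X(K)$ and $Z(K)$ are in the same order except with probability at most $KN\eta/\varepsilon$.*

*Proof.* We may assume $\eta<\varepsilon$. Suppose that $|X(i)-Z(i)|\le\eta$. Both caps contain the cap of radius $\varepsilon-\eta$ about $X(i)$. By (4.1), its relative area is at least $(1-\eta/\varepsilon)^{N-1}$. So we can arrange that $Z''(i+1)=X'(i+1)$ except with probability $(N-1)\eta/\varepsilon$. When this succeeds, corresponding points of the two chords are within $\eta$ of each other.

Call the chord of $X$ *fragile* if one of its endpoints is within $\eta$ of a hyperplane $\{z_a=z_b\}$, or if one of its points is within $\eta$ of the intersection of two such hyperplanes. Suppose it is not fragile, and slide it linearly onto the chord of $Z$. No endpoint meets a hyperplane and no point meets two. So the two chords start in the same chamber and cross the same hyperplanes in the same order. These data determine the reflections, and hence the same permutation is applied to both proposals. Thus $X(i+1)$ and $Z(i+1)$ are again within $\eta$, and they lie in the same chamber.

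It remains to bound the probability of fragility. By Proposition 4.1(b), take $X(i)$ uniform on $S$. By (4.3), the endpoints contribute at most $N^3\eta$.

For the other case, cut the chord into $\lceil\varepsilon/\eta\rceil\le2\varepsilon/\eta$ equal pieces. The midpoint $w$ of each piece has $|w|\ge3/4$, and $w/|w|$ is uniform on $S$. If the chord comes within $\eta$ of a given intersection, some $w/|w|$ is within $2\eta$ of it. For each $w$ this has probability at most $2N\eta^2$, by (4.3). There are at most $N^4/8$ intersections, so the probability of fragility is at most
$$N^3\eta+\tfrac12N^5\varepsilon\eta\le\eta/\varepsilon .$$
Each step therefore contributes at most $N\eta/\varepsilon$ to the probability of a first failure. □

**Corollary 3.** *Let $N$, $\varepsilon$ and $K$ satisfy the hypotheses of Corollary 1 or Corollary 2, with $\delta/2$ in place of $\delta$. Let $Z$ have accuracy $\eta\le\delta\varepsilon/(2KN)$, and let $L$ be the order of the coordinates of $Z(K)$. Then $\|\mathscr L(L)-\mathscr U\|\le\delta$.*

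*Proof.* The order of the coordinates of $X(K)$ is within $\delta/2$ of uniform. Theorem 3 adds at most $\delta/2$. □

The accuracy prescribed by Matthews is at most $\pi\delta/(2\sqrt2(K+1)^2N^3\varepsilon)$. This is smaller than $\delta\varepsilon/(2KN)$, because $K\varepsilon^2\ge1$ here. Corollary 3 thus contains his Corollary 2, and also his Theorem 2 for every pair $(\varepsilon,K)$ furnished by his Theorem 1. His Theorem 2 is worded for any pair at which the exact walk has mixed, and I make no claim about its constants for other pairs.
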